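# Beyond Oblivious Distinguishers: Multicalibrated Statistics Extend to Indistinguishable Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork et al. (ALT 2022) proved that, for statistics that are expectations, multicalibration is equivalent to Oblivious Outcome Indistinguishability (OI). This is the weakest of their notions: a distinguisher may depend on the outcome distribution only through the statistic being predicted. We extend the equivalence to their strongest notion, Generative OI, and to every statistic with a bounded identification function.

For any $M\ge 2$ distinguishers on $N$ outcomes, we construct $M^{O(\log N/\gamma^2)}$ calibration tests with the following property. Every predictor that passes the tests with error $\alpha$ is, at every individual, the exact statistic of a generative model that fools the distinguishers with error $\omega(\alpha)+\gamma$. The modulus $\omega$ depends on the statistic. It is $O(\alpha)$ for expectations and at most $\alpha$ for a quantile. We show that $\omega$ is optimal for every statistic, and that the exponent in the number of tests is optimal, in the worst case, up to a constant factor. The result extends to infinite outcome spaces under a covering condition, which always holds for Existential OI against a finite family.

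## 1. Introduction

A forecaster who cannot describe a whole distribution will usually report a summary of it, such as a mean, a few moments, or a quantile. Those who rely on the forecast assume that it summarizes some credible account of how outcomes arise. We ask when an audit of the summary alone justifies this assumption.

Outcome Indistinguishability (Dwork et al., 2021) gives a meaning to "credible." Nature draws an individual and an outcome $(X,Y^*)\sim\mathcal D^*$. A generative model $\mathcal M$ replaces the outcome with $\tilde Y\sim\mathcal M(X)$. The model is OI if no distinguisher in a given family $\mathcal A$ detects the replacement. For binary outcomes, this requirement is equivalent to multicalibration (Hébert-Johnson et al., 2018), which asks that prediction errors be uncorrelated with every test in a class $\mathcal C$.

With more than two outcomes, a statistic need not determine the distribution. Dwork et al. (2022) therefore distinguish several notions.

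- In *Generative OI*, the distinguishers are arbitrary and may read the entire distribution $\mathcal M(X)$.
- In *Existential OI*, they read only the predicted statistic $\tilde\rho(X)$. A single model with those statistics must fool them all.
- In *Oblivious OI*, their acceptance probabilities must also depend on the outcome distribution only through the statistic.

The main theorem of that paper equates multicalibration with Oblivious OI for *linearizing* statistics, those of the form $\boldsymbol\rho\{F\}=\mathbf E_F[r(Y)]$. Obliviousness is a severe restriction. For the mean, it admits only distinguishers whose acceptance probability is affine in the outcome, so it excludes even the threshold $\mathbf 1[Y\le 1/2]$ on $[0,1]$. The theorem thus leaves open whether multicalibration can guarantee that the predicted statistics come from a model that withstands general tests.

### 1.1. Our Contributions

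We show that it can. Call $\mathcal M$ an $(\mathcal A,\varepsilon)$-*completion* of $\tilde\rho$ if $\mathcal M$ is $(\mathcal A,\varepsilon)$-Generative OI and $\mathcal M(x)$ has statistic $\tilde\rho(x)$ for every $x$.

**Theorem 1 (Informal)** *Fix a statistic with a bounded identification function on $N$ outcomes. For every family $\mathcal A$ and every $\gamma\in(0,1]$, there is a class $\mathcal C$ of $(2|\mathcal A|)^{O(\log N/\gamma^2)}$ tests such that every $(\mathcal C,\alpha)$-multicalibrated predictor has an $(\mathcal A,\omega(\alpha)+\gamma)$-completion. Each test, and the completion itself, uses $O(\log N/\gamma^2)$ members of $\mathcal A$ as black boxes. Conversely, multicalibration for any class follows from having a completion for a suitable family.*

The class $\mathcal C$ is chosen before Nature and before the predictor, so the theorem applies however the predictor was trained. Its size does not depend on the dimension of the statistic.

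The modulus $\omega$ measures how far a distribution must move to correct an error in its statistic. For linearizing statistics on a finite outcome space, $\omega(\alpha)=O(\alpha)$. In that setting we keep the linear error of the earlier equivalence, up to an arbitrarily small additive term, while replacing Oblivious OI by Generative OI. For compact ranges of $r$, we determine exactly when the linear bound persists (Proposition 8). For every statistic, the error is at most $\sqrt\alpha/2+\gamma$ if the model may miss each prediction by $\sqrt\alpha/2$, as measured by the identification function.

Neither the error nor the number of tests can be improved.

**Theorem 2 (Informal)** *For every statistic, no class of tests guarantees a completion with error below $\omega(\alpha)$. Moreover, when the statistic is the probability of a single event, there are families $\mathcal A$ for which $|\mathcal A|^{\Omega(\log N/\varepsilon^2)}$ tests are needed to guarantee error $\varepsilon$, even if the predictor passes every test exactly.*

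## 2. Technical Overview

### 2.1. Completing a Predictor

For each individual, we run an online learner on the convex set of distributions that have the predicted statistic. While some distinguisher refutes the current model, we give it to all the learners as the next payoff. If this continues for many rounds, the regret bound shows that the average distinguisher favors Nature over *every* model with the predicted statistics.

Convex duality turns this conclusion into a calibration violation. For each individual, the average distinguisher lies below an affine function of the prediction's residual. The normalized slope of that function is the calibration test. The learners never leave their constraint sets, and duality is applied only once, at the end. As a result, the geometry of the statistic affects the error but not the number of rounds.

### 2.2. Why Many Tests Are Needed

An outcome from a set of size $N$ can carry $k=\Theta(\log N/\varepsilon^2)$ bits in the form of biases of order $\varepsilon$. In our construction, Nature encodes $k$ secretly selected features of the individual this way. Distinguishers that each read one feature force a Generative OI model to reproduce most of these bits. One more distinguisher reads the bits from the model and correlates a function of them with the event being predicted.

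We take this function from an error-correcting code, so that it tolerates errors and is far from every low-degree polynomial. A Fourier calculation then shows that a small class of tests misses the correlation for some selection of features.

### 2.3. Related Works and Discussion

The closest result is Theorem 1 of Dwork et al. (2022). Their Proposition 11 also extracts an Existential OI predictor from a Generative OI model. We go in the opposite direction, from a given predictor to a model.

Later reductions from OI to the calibration of statistics keep some form of obliviousness. Gopalan et al. (2024) treat losses that are approximately in the span of the predicted statistics. Farina and Perdomo (2026) give efficient online algorithms for distinguishers that are linear in sufficient statistics. Dwork et al. (2023) relate multicalibration, OI and no-regret learning for predictors of the entire distribution. For binary outcomes, Casacuberta et al. (2026) show that loss OI is equivalent to a form of calibrated multiaccuracy.

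Multicalibration through identification functions is due to earlier work. It grew out of the study of moments (Jung et al., 2021) and was developed by Noarov and Roth (2023), Deng et al. (2023) and Lu et al. (2026). Those papers ask when such predictors exist and how to learn them. We ask what they imply about the rest of the outcome distribution.

Our tools also have precedents. Entropic updates inside a convex set appear in Barak et al. (2009) and Vadhan and Zheng (2013). Turning the absence of a model into a single test is the pattern of the dense model theorem (Reingold et al., 2008), and Gopalan et al. (2026) use convex duality in a related way for hardcore lemmas. Lemma 9 is a form of classical duality for moment problems. Lemma 13 adapts the pattern matrix method (Sherstov, 2011). Lemma 14 is an elementary variant of known facts about random sign polytopes (Giannopoulos and Hartzoulaki, 2002). Our contributions are the completion theorem, its optimal modulus, and the matching bound on the number of tests.

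Two questions remain open. We do not cover unrestricted distribution-reading distinguishers on infinite outcome spaces. For Existential OI, our bounds on the number of tests match only at constant $\varepsilon$.

## 3. Preliminaries

**Individuals and outcomes.** The set $\mathcal X$ is countable, $\mathcal Y$ is a measurable space, and $\Delta(\mathcal Y)$ is its set of probability measures. All functions of the outcome are assumed measurable. We write $F[f]=\mathbf E_{Y\sim F}[f(Y)]$, and $\delta_y$ for the point mass at $y$. The unit $\ell_1$ ball of $\mathbb R^d$ is $\mathcal B_1^d$. An unmarked norm is $\ell_\infty$.

**Statistics.** We specify a statistic by a set $\mathcal P$ of permitted predictions and a bounded *identification function*, or *residual*,
$$V:\mathcal P\times\mathcal Y\to[-B,B]^d .$$
Write $V(\nu,F)=F[V(\nu,\cdot)]$. We say that $F$ *has statistic* $\nu$ if $V(\nu,F)=0$. We assume that every $\nu\in\mathcal P$ is the statistic of some distribution. The main examples are these.

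- Linearizing statistics have $V(\nu,y)=r(y)-\nu$, where $r:\mathcal Y\to[-1,1]^d$.
- The $\tau$-quantile, for $0<\tau<1$ and in the sense of exact coverage, has $V(\nu,y)=\mathbf 1[y\le\nu]-\tau$.
- The mean and variance of a bounded outcome have $V((\mu,\sigma^2),y)=(y-\mu,\ (y-\mu)^2-\sigma^2)$.

**Definition 3 (Multicalibration)** *Let $\mathcal C\subseteq\{\mathcal X\times\mathcal P\to\mathcal B_1^d\}$. A predictor $\tilde\rho:\mathcal X\to\mathcal P$ is $(\mathcal C,\alpha)$-multicalibrated if for all $c\in\mathcal C$,*
$$\big|\mathbf E_{\mathcal D^*}\langle c(X,\tilde\rho(X)),V(\tilde\rho(X),Y^*)\rangle\big|\le\alpha .$$

For linearizing statistics, this is the definition of Dwork et al. (2022).

**Distinguishers.** We identify a distinguisher with its acceptance probability $A(x,y;\nu,G)\in[0,1]$. Here $\nu$ is the prediction and $G$ is the modeled distribution. Given Nature and $\tilde\rho$, the signed advantage of $A$ against a model $\mathcal M:\mathcal X\to\Delta(\mathcal Y)$ is
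$$\mathrm{adv}(A,\mathcal M)=\mathbf E\,A(X,Y^*;\tilde\rho(X),\mathcal M(X))-\mathbf E\,A(X,\tilde Y;\tilde\rho(X),\mathcal M(X)),$$
where $\tilde Y\sim\mathcal M(X)$. Let $\mathcal A^\pm=\mathcal A\cup\{1-A:A\in\mathcal A\}$. Replacing $A$ by $1-A$ negates the advantage.

**Standard facts.** We use the minimax theorem for bi-affine functions on compact convex subsets of Euclidean spaces, Hoeffding's inequality, and the following two facts.

- By Pinsker's inequality, the Shannon entropy $H$, in nats, is $1$-strongly concave on the simplex with respect to $\ell_1$.
- (Hoffman, 1952.) Fix the coefficient matrix of a finite system of linear equations and inequalities. There is a constant $C_0$ such that, for every feasible right-hand side, the $\ell_1$ distance from any point to the solution set is at most $C_0$ times the point's largest constraint violation.

## 4. Defining Completions

### 4.1. Completions of a Statistic Predictor

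Fix a *tolerance* $\eta\ge0$, and let
$$K_\nu=\{G\in\Delta(\mathcal Y):\|V(\nu,G)\|\le\eta\},\qquad K_\nu[f]=\sup_{G\in K_\nu}G[f].$$
Each $K_\nu$ is nonempty and convex. The principal case is $\eta=0$.

**Definition 4 (Completion)** *A model $\mathcal M$ is an $(\mathcal A,\varepsilon)$-completion of $\tilde\rho$ if $\mathcal M(x)\in K_{\tilde\rho(x)}$ for every $x$, and $|\mathrm{adv}(A,\mathcal M)|\le\varepsilon$ for every $A\in\mathcal A$.*

At $\eta=0$, a completion is a Generative OI model with exactly the predicted statistics. If the distinguishers also ignore $G$, then having a completion is the same as being Existential OI.

We call $y\mapsto A(x,y;\nu,G)$ a *profile* of $A$. The next definition lets us treat finite and infinite outcome spaces together.

**Definition 5 (Resolution)** *A family $\mathcal A$ has $\gamma$-resolution $N$ if for every $(x,\nu)$ there is a measurable partition of $\mathcal Y$ into at most $N$ cells such that every profile $A(x,\cdot\,;\nu,G)$, with $A\in\mathcal A$ and $G\in K_\nu$, varies by at most $\gamma$ on each cell.*

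For finite $\mathcal Y$, we may always take $N=|\mathcal Y|$. For $\ell$-Lipschitz profiles on $[0,1]$, we may take $N=\lceil\ell/\gamma\rceil$. A finite family that ignores $G$ has resolution $\lceil1/\gamma\rceil^{|\mathcal A|}$ on any outcome space, by rounding the values of its profiles.

### 4.2. The Modulus of a Statistic

Fix a nonempty convex set $\mathcal F$ of functions $\mathcal Y\to[0,1]$ that is closed under $f\mapsto1-f$. It records any restriction on the profiles. By default, $\mathcal F$ contains all such functions.

**Definition 6 (Modulus)** *A pair $(b,L)$ of nonnegative reals is admissible if*
$$F[f]-K_\nu[f]\le b+L\|V(\nu,F)\|\qquad\text{for all }\nu\in\mathcal P,\ F\in\Delta(\mathcal Y),\ f\in\mathcal F. \tag{1}$$
*The modulus is $\omega(\alpha)=\inf\{b+L\alpha:(b,L)\text{ admissible}\}$.*

The pair $(1,0)$ is always admissible. The left side of (1) is at most the total variation distance from $F$ to any $G\in K_\nu$. So we can bound $\omega$ by showing how to repair a single distribution.

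**Proposition 7** *The modulus satisfies the following bounds.*

1. *For every statistic and every $\eta>0$, $\omega(\alpha)\le\alpha/(4\eta)$. Equality holds for the mean with $\mathcal Y=\mathcal P=[0,1]$ and unrestricted profiles, whenever $\alpha\le2\eta\le1$.*
2. *For a quantile, $\omega(\alpha)\le\alpha$.*
3. *For the mean on $[0,1]$ with $\ell$-Lipschitz profiles, $\omega(\alpha)\le\ell\alpha$.*
4. *Suppose the statistic linearizes, and every point of the affine hull of $r(\mathcal Y)$ within distance $\kappa>0$ of $\mathcal P$ is the statistic of some distribution. Then $\omega(\alpha)\le\alpha/(\alpha+\kappa)$.*

**Proof** Fix $\nu$ and $F$, and put $t=\|V(\nu,F)\|$. If $t\le\eta$, then $F\in K_\nu$ and no repair is needed. Assume $t>\eta$.

(1) Let $G_0$ have statistic $\nu$. Then $(\eta/t)F+(1-\eta/t)G_0$ lies in $K_\nu$. Its distance from $F$ is at most $1-\eta/t\le t/(4\eta)$.

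For equality, take $\nu=0$, $F=\delta_{2\eta}$ and $f=\mathbf 1[y\ge2\eta]$. Markov's inequality gives $K_0[f]\le1/2$. Every admissible pair therefore has $b+2\eta L\ge1/2$, and hence $b+L\alpha\ge\frac{\alpha}{2\eta}(b+2\eta L)\ge\frac{\alpha}{4\eta}$.

(2) Move mass $t$ from one side of $\nu$ to the other.

(3) Let $\mu$ be the mean of $F$. If $\mu>\nu$, apply $y\mapsto\nu y/\mu$. This gives mean $\nu$ and moves the outcome by $t$ on average. The case $\mu<\nu$ is symmetric.

(4) Choose $G_0$ with statistic $\nu-(\kappa/t)V(\nu,F)$. Then $(\kappa F+tG_0)/(\kappa+t)$ has statistic $\nu$ and is within $t/(t+\kappa)$ of $F$. This bound is concave and increasing in $t$, so its tangent line at $\alpha$ gives an admissible pair. ■

### 4.3. A Dichotomy for Linearizing Statistics

Part 4 keeps predictions away from the boundary of the feasible set. When boundary predictions are permitted, only two behaviors are possible.

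**Proposition 8** *Suppose the statistic linearizes, $R=r(\mathcal Y)$ is compact, $\mathcal P=\operatorname{conv}R$, $\eta=0$, and profiles are unrestricted. Say that $R$ has a gap if there is $\kappa>0$ such that, for every nonempty face $\Phi$ of $\mathcal P$, every point of $R\setminus\Phi$ is at distance at least $\kappa$ from $\Phi$.*

- *If $R$ has a gap, then $\omega(\alpha)\le C_r\alpha$ for a constant $C_r$ that depends only on $r$. This case includes every finite $\mathcal Y$.*
- *Otherwise, $\omega(\alpha)=1$ for all $\alpha$.*

**Proof** Suppose there is no gap. For each $t>0$, there are a face $\Phi$, a point $\nu\in\Phi$ and an outcome $y_0$ with $r(y_0)\notin\Phi$ and $\|r(y_0)-\nu\|<t$. By the definition of a face, every distribution with statistic $\nu$ gives probability zero to the event $\{r(Y)=r(y_0)\}$. Apply (1) to the indicator of this event and $F=\delta_{y_0}$. We get $b+Lt\ge1$ for every $t>0$, so $b\ge1$.

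Now suppose there is a gap. The extreme points of $\mathcal P$ lie in $R$ and are $\kappa$-separated, so $\mathcal P$ is a polytope. For each face $\Phi$, let $R_\Phi=R\cap\operatorname{relint}\Phi$. These sets partition $R$, and the gap makes each of them compact. Hence $\operatorname{conv}R_\Phi$ is a compact subset of $\operatorname{relint}\Phi$.

It follows that there is $w_0>0$ such that, for every face $\Phi$, each point of $\operatorname{conv}R_\Phi$ is a convex combination of the vertices of $\Phi$ with all weights at least $w_0$. Indeed, a fixed positive multiple of the barycenter of the vertices can be split off from every such point.

Fix $F$ and $\nu$, and put $t=\|F[r]-\nu\|$. Write $F=\sum_\Phi p_\Phi F_\Phi$, where $F_\Phi$ is $F$ conditioned on $r(Y)\in R_\Phi$, omitting faces with $p_\Phi=0$. Let $\lambda_\Phi$ be a distribution on the vertices of $\Phi$ with mean $F_\Phi[r]$ and all weights at least $w_0$. Put $\lambda=\sum_\Phi p_\Phi\lambda_\Phi$. By Hoffman's bound, there is a distribution $\lambda'$ on the vertices of $\mathcal P$ with mean $\nu$ and $\|\lambda-\lambda'\|_1\le C_0t$.

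For $v$ in the support of $\lambda$, let $\theta_v=\max\{0,1-\lambda'(v)/\lambda(v)\}$. Let $\theta_\Phi$ be the maximum of $\theta_v$ over the vertices of $\Phi$. Since $(1-\theta_v)\lambda(v)\le\lambda'(v)$, the measure
$$\xi=\lambda'-\sum_\Phi(1-\theta_\Phi)p_\Phi\lambda_\Phi$$
is nonnegative. Choose $y_v$ with $r(y_v)=v$ for each vertex $v$, and set
$$G=\sum_\Phi(1-\theta_\Phi)p_\Phi F_\Phi+\sum_v\xi(v)\delta_{y_v}.$$
This is a probability distribution with statistic $\nu$. Its total variation distance from $F$ is at most
$$\sum_\Phi p_\Phi\theta_\Phi\le\frac1{w_0}\sum_\Phi p_\Phi\sum_v\lambda_\Phi(v)\theta_v=\frac1{w_0}\sum_v\lambda(v)\theta_v\le\frac{C_0t}{w_0}.$$
So $(0,C_0/w_0)$ is admissible. ■

The mean on $[0,1]$ falls in the second case. By Theorem 2, a completion theorem for it needs some relaxation, such as the tolerance, smoothness or margin in Proposition 7.

## 5. Multicalibrated Statistics Fool Arbitrary Distinguishers

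**Restatement of Theorem 1** *Fix a statistic, a tolerance $\eta\ge0$ and a profile class $\mathcal F$, with modulus $\omega$. Let $0<\gamma\le1$, and let $\mathcal A$ have profiles in $\mathcal F$ and $\gamma$-resolution $N\ge2$. Put $T=\lceil\ln N/\gamma^2\rceil$. There is a class $\mathcal C$ such that:*

- *We have $|\mathcal C|\le\lceil1/\gamma\rceil(2|\mathcal A|)^T$, and each test is built from at most $T$ members of $\mathcal A$.*
- *For every Nature and every $\alpha\ge0$, every $(\mathcal C,\alpha)$-multicalibrated predictor $\tilde\rho$ has an $(\mathcal A,\omega(\alpha)+3\gamma)$-completion. It is built from $\tilde\rho$ and fewer than $T$ members of $\mathcal A$.*

*Conversely, for every class $\mathcal C$ there is a family $\mathcal A_{\mathcal C}$, with one distinguisher per test, such that any predictor with an $(\mathcal A_{\mathcal C},\varepsilon)$-completion is $(\mathcal C,2B\varepsilon+\eta)$-multicalibrated.*

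### 5.1. Completions Imply Multicalibration

This direction follows Proposition 26 of Dwork et al. (2022). For $c\in\mathcal C$, let
$$A^c(x,y;\nu,G)=\frac12+\frac{\langle c(x,\nu),V(\nu,y)\rangle}{2B}.$$
Under a completion, $A^c$ accepts with probability within $\eta/(2B)$ of $1/2$. Under Nature, its acceptance probability is therefore within $\varepsilon+\eta/(2B)$ of $1/2$. Multiplying by $2B$ proves the converse.

### 5.2. Multicalibration Implies Completions

The first lemma supplies the values of the calibration tests.

**Lemma 9 (Certificates)** *Let $(b,L)$ be admissible, $\nu\in\mathcal P$ and $f\in\mathcal F$. There is $c\in\mathcal B_1^d$ such that*
$$f(y)\le K_\nu[f]+b+L\langle c,V(\nu,y)\rangle\qquad\text{for all }y\in\mathcal Y.$$

**Proof** Let $S\subseteq\mathbb R^{1+d}$ be the closure of $\{(F[f],V(\nu,F)):F\in\Delta(\mathcal Y)\}$. This set is compact and convex. By the minimax theorem and (1),
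$$\min_{c\in\mathcal B_1^d}\max_{(a,v)\in S}\big(a-L\langle c,v\rangle\big)=\max_{(a,v)\in S}\big(a-L\|v\|\big)\le K_\nu[f]+b.$$
Take a minimizing $c$, and use the fact that $(f(y),V(\nu,y))\in S$ for every $y$. ■

**The learner.** For each $(x,\nu)$, fix a partition into nonempty cells as in Definition 5. Let $\pi(G)$ be the vector of cell probabilities of $G$. Let $Q$ be the closure of $\pi(K_\nu)$, a compact convex subset of the simplex. All choices below are made by fixed deterministic rules that do not depend on Nature or on the predictor.

> **Constrained Reweighting**
>
> **Given.** A pair $(x,\nu)$ and a sequence $\mathbf a=(A_1,\dots,A_T)\in(\mathcal A^\pm)^T$.
>
> **Iterate.** For $t=1,\dots,T$:
> 1. Let $p_t$ maximize $J_t(p)=H(p)+2\gamma\sum_{t'<t}\langle p,g_{t'}\rangle$ over $p\in Q$.
> 2. Choose $G_t\in K_\nu$ with $\|\pi(G_t)-p_t\|_1\le\gamma/2$.
> 3. Read $A_t$ and set $f_t=A_t(x,\cdot\,;\nu,G_t)$. Let $g_t(i)$ be the infimum of $f_t$ on cell $i$.
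>
> **Output.** $G_1,\dots,G_T$ and $\bar f=\frac1T\sum_tf_t$.

The distribution $G_t$ depends only on $x$, $\nu$ and $A_1,\dots,A_{t-1}$. Also, $\bar f\in\mathcal F$.

**Lemma 10 (Regret)** *For every $(x,\nu)$ and every $\mathbf a$, we have $K_\nu[\bar f]\le\frac1T\sum_tG_t[f_t]+2\gamma$.*

**Proof** Since $p_t$ maximizes the strongly concave function $J_t$ over $Q$, every $p\in Q$ satisfies
$$J_t(p)\le J_t(p_t)-\tfrac12\|p-p_t\|_1^2 .$$
The entries of $g_t$ lie in $[0,1]$, so $\langle p-p_t,g_t\rangle\le\frac12\|p-p_t\|_1$. Using $\gamma z-z^2/2\le\gamma^2/2$, we obtain
$$\max_QJ_{t+1}\le\max_QJ_t+2\gamma\langle p_t,g_t\rangle+\gamma^2/2 .$$
Sum over $t$ and use $0\le H\le\ln N\le T\gamma^2$. For every $p\in Q$, this gives
$$\frac1T\sum_t\langle p-p_t,g_t\rangle\le\frac{\ln N+T\gamma^2/2}{2\gamma T}\le\frac{3\gamma}4 .$$
For $G\in K_\nu$, the choice of partition gives $G[f_t]\le\langle\pi(G),g_t\rangle+\gamma$. Step 2 gives $G_t[f_t]\ge\langle\pi(G_t),g_t\rangle\ge\langle p_t,g_t\rangle-\gamma/4$. Combining these three bounds with $p=\pi(G)$ proves the lemma. ■

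**Proof of Theorem 1** For $j=1,\dots,\lceil1/\gamma\rceil$, put $b_j=j\gamma$. Let $L_j$ be the least $L$ for which $(b_j,L)$ is admissible, and discard $j$ if there is no such $L$. The least value is attained because (1) is a closed condition.

If $(b,L)$ is admissible and $b\le1$, then some retained $j$ has $b\le b_j\le b+\gamma$ and $L_j\le L$. Pairs with $b>1$ are dominated by $(1,0)$. Therefore
$$\min_j\,(b_j+L_j\alpha)\le\omega(\alpha)+\gamma\qquad\text{for every }\alpha\ge0. \tag{2}$$

For each $\mathbf a\in(\mathcal A^\pm)^T$ and each retained $j$, define a test $c_{\mathbf a,j}$ as follows. On input $(x,\nu)$, run Constrained Reweighting, and return the vector that Lemma 9 provides for $\bar f$ and $(b_j,L_j)$. Let $\mathcal C$ consist of these tests. It has the stated size. By Lemmas 9 and 10, for all $x,\nu,y$,
$$\frac1T\sum_{t=1}^T\big(f_t(y)-G_t[f_t]\big)\le b_j+2\gamma+L_j\langle c_{\mathbf a,j}(x,\nu),V(\nu,y)\rangle . \tag{3}$$

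Let $\tilde\rho$ be $(\mathcal C,\alpha)$-multicalibrated. Define $\mathcal M_t(x)$ to be the distribution $G_t$ computed on input $(x,\tilde\rho(x))$. Then $\mathcal M_t(x)\in K_{\tilde\rho(x)}$. Substitute $(X,\tilde\rho(X),Y^*)$ into (3), take expectations, and choose $j$ as in (2). We find that every sequence $\mathbf a$ satisfies
$$\frac1T\sum_{t=1}^T\mathrm{adv}(A_t,\mathcal M_t)\le\omega(\alpha)+3\gamma. \tag{4}$$

Now build a sequence greedily. The prefix $A_1,\dots,A_{t-1}$ determines $\mathcal M_t$. If $\mathcal M_t$ is not the required completion, choose $A_t\in\mathcal A^\pm$ with $\mathrm{adv}(A_t,\mathcal M_t)>\omega(\alpha)+3\gamma$. By (4), this cannot happen for all of $t=1,\dots,T$. So some $\mathcal M_t$ is the required completion. ■

### 5.3. Complexity and Consequences

**Evaluating the tests.** For finite $\mathcal Y$, use singleton cells. Evaluating a test takes $T|\mathcal Y|$ evaluations of acceptance probabilities, $T$ approximate concave maximizations over the polytope $K_\nu$, and one linear program. The linear program minimizes $\max_y\big(\bar f(y)-L_j\langle c,V(\nu,y)\rangle\big)$ over $c\in\mathcal B_1^d$. The constants $L_j$ do not depend on $\mathcal A$. Evaluating the completion takes the same steps without the linear program.

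**Finding the completion.** The completion can be learned from data without knowing $\alpha$.

**Proposition 11 (Sample complexity)** *In Theorem 1, let $\mathcal A$ be finite and $\tilde\rho$ be $(\mathcal C,\alpha)$-multicalibrated. From $O\big((T\log(2|\mathcal A|)+\log(1/\delta))/\gamma^2\big)$ fresh samples, one can find an $(\mathcal A,\omega(\alpha)+5\gamma)$-completion with probability at least $1-\delta$.*

**Proof** There are at most $2(2|\mathcal A|)^T$ sequences $(A_1,\dots,A_t)$ with $t\le T$. For each, $\mathrm{adv}(A_t,\mathcal M_t)$ is the expectation of a known $[-1,1]$-valued function of $(X,Y^*)$. By Hoeffding's inequality and a union bound, all the empirical estimates are accurate to within $\gamma$ with probability at least $1-\delta$.

In each round, choose $A_t\in\mathcal A^\pm$ with the largest estimated advantage. Return the model $\mathcal M_t$ for which this largest estimate is smallest. By (4), that estimate is at most $\omega(\alpha)+4\gamma$. All true advantages against the returned model are therefore at most $\omega(\alpha)+5\gamma$. ■

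**The weakest notion implies the strongest.** Dwork et al. (2022) separate Oblivious OI from Existential OI for a fixed family of distinguishers. The separation disappears when the family may be enlarged.

**Corollary 12** *Fix a linearizing statistic on $N\ge 2$ outcomes. There is $c_r>0$ such that the following holds for every $\mathcal A$ and every $\varepsilon\in(0,1]$. There is an oblivious family $\mathcal A'$ of size $(2|\mathcal A|)^{O(\log N/\varepsilon^2)}$ such that every $(\mathcal A',c_r\varepsilon)$-Oblivious OI predictor $\tilde\rho:\mathcal X\to\operatorname{conv}r(\mathcal Y)$ is the exact statistic of an $(\mathcal A,\varepsilon)$-Generative OI model.*

**Proof** Take $\mathcal C$ from Theorem 1 with $\eta=0$ and $\gamma=\varepsilon/6$, and let $\mathcal A'=\mathcal A_{\mathcal C}$ with $B=2$. These distinguishers are oblivious. By Section 5.1, the predictor is $(\mathcal C,4c_r\varepsilon)$-multicalibrated. Let $C_r>0$ be as in Proposition 8, and take $c_r=1/(8C_r)$. Then $\omega(4c_r\varepsilon)+3\gamma\le\varepsilon$. ■

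**Recovering the oblivious equivalence.** Consider a linearizing statistic on any $\mathcal Y$, with $\eta=0$. For an oblivious profile $f$, the value $F[f]$ is an affine, $[0,1]$-valued function of $F[r]$. The feasible values of $F[r]$ contain a ball in their affine hull. So this affine function is $\ell$-Lipschitz for some $\ell>0$ that depends only on $r$.

The class of oblivious profiles thus has $\omega(\alpha)\le\ell\alpha$ and $\gamma$-resolution $\lceil2\ell/\gamma\rceil^d$. All models with the predicted statistics give an oblivious distinguisher the same advantage. Taking the union of our classes as $\gamma\to0$ therefore recovers the implication $\varepsilon\le O(\alpha)$ of Dwork et al. (2022).

Their formal statement has $\varepsilon\le\alpha$, but a factor depending on $r$ is necessary. Take $\mathcal Y=\{0,1\}$, $r(y)=y/10$, $Y^*\equiv1$ and $\tilde\rho\equiv0$. Every test has error at most $1/10$, while the oblivious distinguisher $A=y$ has advantage $1$.

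## 6. Optimality of the Equivalence

Say that $\mathcal C$ *fails for* $(\mathcal A,\varepsilon)$ if, for some Nature, some $(\mathcal C,0)$-multicalibrated predictor has no $(\mathcal A,\varepsilon)$-completion even at tolerance $\eta=1/4$.

**Restatement of Theorem 2** *There is an absolute constant $c_0>0$ such that the following hold.*

1. *Fix any statistic, tolerance and profile class. Let $\alpha>0$ and $0\le\varepsilon<\omega(\alpha)$. There are a Nature on three individuals, a predictor, and a distinguisher $A(x,y)$ with profiles in $\mathcal F$, such that the predictor is $(\mathcal C,\alpha)$-multicalibrated for every $\mathcal C$ but has no $(\{A\},\varepsilon)$-completion.*
2. *Let $0<\varepsilon\le1/600$, $N\ge\varepsilon^{-16}$ and $M\ge(\ln N/\varepsilon^2)^2$. There is a family $\mathcal A$ of at most $M$ distinguishers, on a finite $\mathcal X$ and at most $N$ outcomes, such that every class of at most $M^{c_0\ln N/\varepsilon^2}$ tests fails for $(\mathcal A,\varepsilon)$.*
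3. *Let $N\ge2^{41}$ and $M\ge(5\log_2N)^2$. There is a family $\mathcal A$ of at most $M$ distinguishers that read only $(x,y)$, on a finite $\mathcal X$ and at most $N$ outcomes, such that every class of at most $M^{c_0\ln N}$ tests fails for $(\mathcal A,1/100)$.*

*In parts 2 and 3, the statistic is the mean of a single $\pm1$-valued coordinate of the outcome.*

For that statistic, moving mass $t/2$ corrects an error of $t$, so $\omega(\alpha)\le\alpha/2$. Theorem 1 with $\gamma=\varepsilon/3$ then shows that $M^{O(\log N/\varepsilon^2)}$ tests suffice, even at tolerance zero. Parts 2 and 3 are therefore tight up to the constant in the exponent.

### 6.1. The Error

**Proof of Theorem 2, part 1** Let
$$S=\big\{\big(\|V(\nu,F)\|,\ F[f]-K_\nu[f]\big):\nu\in\mathcal P,\ F\in\Delta(\mathcal Y),\ f\in\mathcal F\big\}.$$
The constant $1/2$ belongs to $\mathcal F$, so $(0,0)\in S$. For $t\ge0$, define
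$$u(t)=\sup\{e:(t',e)\in\operatorname{conv}S,\ t'\le t\}.$$
This function is concave, nondecreasing and $[0,1]$-valued. At $\alpha>0$ it has a supporting line $b+Lt$, with $L\ge0$ and $b\ge u(0)\ge0$. The pair $(b,L)$ is admissible, so $u(\alpha)\ge\omega(\alpha)>\varepsilon$.

By Carathéodory's theorem in the plane, there are three triples $(\nu_i,F_i,f_i)$ and probabilities $p_i$ with
$$\sum_ip_i\|V(\nu_i,F_i)\|\le\alpha,\qquad\sum_ip_i\big(F_i[f_i]-K_{\nu_i}[f_i]\big)>\varepsilon.$$
Let Nature draw $X=i$ with probability $p_i$, and then $Y^*\sim F_i$. Set $\tilde\rho(i)=\nu_i$ and $A(i,y)=f_i(y)$. The first inequality gives multicalibration for every class. The second shows that $A$ has advantage above $\varepsilon$ against every model with $\mathcal M(i)\in K_{\nu_i}$. ■

### 6.2. The Number of Tests

Let $\mathcal X=\{\pm1\}^{k\times m}$. A *selector* $s$ chooses a column $i_t\in[m]$ and a sign $\sigma_t\in\{\pm1\}$ for each row $t\in[k]$. Write $x|_s=(\sigma_tx_{t,i_t})_{t\in[k]}$. The first lemma hides a bit from all the tests.

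**Lemma 13** *For every $k\ge1$ there is $\phi:\mathbb R^k\to[-1,1]$ with*
$$|\phi(u)-\phi(u')|\le\frac{10}k\|u-u'\|_1 \tag{5}$$
*and the following property. For every $m$ and every set $\mathcal C_0$ of at most $m^{k/10}/9$ real functions on $\mathcal X$, there are a selector $s$ and a random pair $(X,\beta)\in\mathcal X\times\{\pm1\}$ such that*
$$\mathbf E[\beta\,c(X)]=0\ \text{ for all }c\in\mathcal C_0,\qquad\mathbf E[\beta\,\phi(X|_s)]\ge1/2.$$

**Proof** Let $W\subseteq\mathbb F_2^k$ be a maximal linear subspace whose nonzero words all have weight greater than $k/10$. By maximality, the Hamming balls of radius $k/10$ around $W$ cover $\mathbb F_2^k$. The binary entropy of $0.1$ is below $0.47$, so each ball has at most $2^{0.47k}<2^{k/2}$ points. Hence $|W|>2^{k/2}$ and $|W^\perp|<2^{k/2}$. The balls around $W^\perp$ therefore do not cover the space. Choose $a$ at distance greater than $k/10$ from $W^\perp$.

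Identify $\mathbb F_2^k$ with $\{\pm1\}^k$, and let $\chi_a$ be the character indexed by $a$. Distinct points of $W$ have $\ell_1$ distance greater than $k/5$, so $\chi_a$ satisfies (5) on $W$. Define $\phi$ by clipping
$$u\mapsto\min_{w\in W}\Big(\chi_a(w)+\frac{10}k\|u-w\|_1\Big)$$
to $[-1,1]$. Then $\phi$ satisfies (5) everywhere and equals $\chi_a$ on $W$.

Put $\psi=(2^k/|W|)\,\mathbf 1_W\chi_a$. Under the uniform distribution, $\mathbf E|\psi|=\mathbf E[\psi\phi]=1$. The Fourier coefficient $\hat\psi(S)$ is $1$ if the indicator vector of $S$ lies in $a+W^\perp$, and is $0$ otherwise. In particular, it vanishes for $|S|\le k/10$.

We now take inner products under the uniform distribution on $\mathcal X$. Let $\Psi_s(x)=\psi(x|_s)$, and let $e$ be any function with $\|e\|_2=1$. For a uniformly random selector, averaging over the signs removes the cross terms. Averaging over the columns then gives
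$$\mathbf E_s\langle\Psi_s,e\rangle^2=\sum_{S\subseteq[k]}\hat\psi(S)^2m^{-|S|}\sum_{i\in[m]^S}\hat e\big(\{(t,i_t):t\in S\}\big)^2\le m^{-k/10}.$$
The inequality follows from Parseval's identity, because distinct pairs $(S,i)$ index distinct coefficients of $e$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathcal C_0$. Summing over an orthonormal basis of this span gives $\mathbf E_s\|\Pi\Psi_s\|_2^2\le1/9$. Fix $s$ with $\|\Pi\Psi_s\|_2\le1/3$, and put $g=\Psi_s-\Pi\Psi_s$. Then $g$ is orthogonal to $\mathcal C_0$, and
$$\mathbf E_x|g(x)|\le4/3,\qquad\mathbf E_x[g(x)\phi(x|_s)]\ge2/3.$$
Draw $X$ with probability proportional to $|g|$, and set $\beta=\operatorname{sgn}g(X)$. For every function $c$, we have $\mathbf E[\beta\,c(X)]=\langle g,c\rangle/\mathbf E_x|g(x)|$. Both claims follow. ■

The second lemma stores many weak signals in a small outcome space.

**Lemma 14** *Let $q\ge2$ and $h\ge1$ be integers, let $k=2hq^2$, and let $0<\varepsilon\le1$. If $n\ge96k^3e^{4h}/\varepsilon^2$, there are $v^1,\dots,v^n\in\{\pm1\}^k$ with the following property. For every $u\in\{\pm1\}^k$, some distribution $F_u$ on $[n]$ satisfies*
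$$\big\|\mathbf E_{j\sim F_u}[v^j]-u/q\big\|\le\varepsilon.$$

**Proof** Let $I_u(v)$ indicate that $v$ agrees with $u$ in exactly $hq^2+hq=k(1+1/q)/2$ positions. For uniform $v$, the standard entropy bound on binomial coefficients gives
$$p:=\mathbf E\,I_u(v)\ge\frac{e^{-kD}}{k+1}\ge\frac{e^{-2h}}{2k}.$$
Here $D$ is the KL divergence of $\mathrm{Ber}((1+1/q)/2)$ from $\mathrm{Ber}(1/2)$, which is at most their $\chi^2$ divergence $1/q^2$. By symmetry among the coordinates, $I_u(v)(v_t-u_t/q)$ has mean zero for each $t$.

Together with the functions $I_u$, these are $(k+1)2^k$ functions, each with values in an interval of length $2$. Draw $v^1,\dots,v^n$ independently and uniformly. By Hoeffding's inequality, the probability that some empirical mean errs by more than $p\varepsilon/2$ is at most
$$2(k+1)2^ke^{-np^2\varepsilon^2/8}\le2(k+1)2^ke^{-3k}<1.$$
Fix a draw with no such error. For each $u$, at least a $p/2$ fraction of the indices satisfy $I_u(v^j)=1$. Let $F_u$ be uniform on those indices. Its error in each coordinate is at most $(p\varepsilon/2)/(p/2)=\varepsilon$. ■

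In the two remaining proofs, we describe a distinguisher by its *score* $2A-1\in[-1,1]$. An advantage of at most $\varepsilon$ means that the expected scores under Nature and under the model differ by at most $2\varepsilon$.

**Proof of Theorem 2, part 2** Set
$$q=\Big\lfloor\frac1{300\varepsilon}\Big\rfloor,\quad h=\Big\lfloor\frac{\ln N}{14}\Big\rfloor,\quad k=2hq^2,\quad n=\lfloor N/2\rfloor,\quad m=\lceil\sqrt M\rceil.$$
Then $q\ge2$, $h\ge7$ and $k=\Theta(\ln N/\varepsilon^2)$, with $56\le k\le h/(45000\varepsilon^2)$. Lemma 14 applies, because
$$\frac{96k^3e^{4h}}{\varepsilon^2}\le\frac{h^3e^{4h}}{4\varepsilon^8}\le\frac{e^{7h}}{4\varepsilon^8}\le\frac N4\le n.$$

Let $\mathcal Y=\{\pm1\}\times[n]$, with outcomes written $(\beta,j)$. The statistic is the mean of $\beta$. For $G\in\Delta(\mathcal Y)$, put
$$z(G)=q\,\mathbf E_{(\beta,j)\sim G}[v^j]\in\mathbb R^k.$$
The family $\mathcal A$ consists of the distinguishers with scores
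$$a_{t,i,\sigma}=\operatorname{sgn}\big(\sigma x_{t,i}-z_t(G)\big)\,v^j_t\quad(t\in[k],\ i\in[m],\ \sigma=\pm1),\qquad a_0=\beta\,\phi(z(G)).$$
Since $k\le\sqrt M/100$, its size is $2km+1\le M$.

Let $|\mathcal C|\le M^{k/40}$. Since $k\ge40$ and $M\ge9$, this is at most $m^{k/10}/9$. Apply Lemma 13 to $\mathcal C_0=\{c(\cdot,0):c\in\mathcal C\}$ to obtain $s$ and $(X,\beta)$. Put $U=X|_s$. Nature draws $(X,\beta)$, then draws $j\sim F_U$, and outputs $Y^*=(\beta,j)$. The constant predictor $0$ is $(\mathcal C,0)$-multicalibrated.

Suppose $\mathcal M$ is an $(\mathcal A,\varepsilon)$-completion of this predictor at tolerance $1/4$. Put $Z=z(\mathcal M(X))$, which is a function of $X$. For each $t$, the score $a_{t,i_t,\sigma_t}$ and Lemma 14 give
$$2\varepsilon\ge\mathbf E\Big[\operatorname{sgn}(U_t-Z_t)\Big(\mathbf E_{j\sim F_U}[v^j_t]-\frac{Z_t}q\Big)\Big]\ge\frac{\mathbf E|U_t-Z_t|}q-\varepsilon.$$
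Hence $\mathbf E|U_t-Z_t|\le3q\varepsilon\le1/100$. By (5), $\mathbf E|\phi(U)-\phi(Z)|\le1/10$.

The expectation of $a_0$ under Nature is therefore at least $1/2-1/10$. Under the model, the conditional mean of $\beta$ given $X$ has absolute value at most $1/4$, so the expectation of $a_0$ is at most $1/4$. The difference is at least $3/20>2\varepsilon$, a contradiction. ■

**Proof of Theorem 2, part 3** Set $k=\lfloor\log_2N\rfloor-1\ge40$ and $m=\lceil\sqrt M\rceil$. Outcomes are pairs $(\beta,w)\in\{\pm1\}\times\{\pm1\}^k$, and the statistic is again the mean of $\beta$. Use the $2km+1\le M$ scores
$$a_{t,i,\sigma}=\sigma x_{t,i}w_t,\qquad a_0=\beta\,\phi(w).$$
Given $|\mathcal C|\le M^{k/40}$, obtain $s$, $(X,\beta)$ and $U=X|_s$ from Lemma 13 as before. Let $Y^*=(\beta,U)$. The predictor $0$ is $(\mathcal C,0)$-multicalibrated.

Suppose an $(\mathcal A,1/100)$-completion at tolerance $1/4$ generates $(\tilde\beta,\tilde w)$. The score $a_{t,i_t,\sigma_t}$ gives
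$$\mathbf E|U_t-\tilde w_t|=1-\mathbf E[U_t\tilde w_t]\le1/50.$$
By (5), the expectation of $a_0$ under the model is at most $\mathbf E[\tilde\beta\,\phi(U)]+1/5\le1/4+1/5$. Under Nature it is at least $1/2$. The difference is at least $1/20>2/100$, a contradiction. ■
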